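# One spare channel suffices: closed-form channels that reach the optimal AUC for two Gaussian classes with unequal means and covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $L$ linear channels for classifying Gaussian image data from two classes with known means and known positive definite covariances. When the means and the covariances both differ, this is a nonconvex problem with no known analytic solution. We prove that one spare channel removes the need to solve it. The $L$ eigenchannels that would be optimal for equal means, together with the Hotelling template, give an area under the ROC curve (AUC) at least as large as that of every set of $L$ channels. There is no error term and no condition on the dimension, the signal strength or the eigenspectrum. The spare channel cannot be dropped from this construction. We then prove corresponding results for the probability of error and for the Shannon information at any given class priors. For these criteria, the best of $L+1$ explicit designs, each made of eigenchannels and two templates, matches or beats every set of $L$ channels. The number of spare channels in these designs is bounded by an absolute constant, which we do not evaluate.

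## 1. INTRODUCTION

A quadratic classifier is hard to train and apply on an image $\mathbf g$ with a large number $M$ of elements. A channelized quadratic observer (CQO) therefore works with

$$\mathbf v=\mathbf T\mathbf g, \tag{1}$$

where $\mathbf T$ is an $L\times M$ matrix whose rows are called channels. The designer wants the $\mathbf T$ that gives the best task performance.

Kupinski and Clarkson [1] answered this question for Gaussian classes with equal means and covariances $\mathbf K_1$ and $\mathbf K_2$. The AUC is then maximized by the $L$ eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$ whose eigenvalues $\kappa$ have the largest values of $\kappa+\kappa^{-1}$. When the covariances are equal and the means differ by $\mathbf s$, the Hotelling template alone is optimal. For the case in which both differ, they used a gradient search on a surrogate figure of merit (FOM), encountered local maxima, and left the analytic problem open. In their simulation, one channel found by the search resembled a Hotelling template.

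Our first result is that the two special solutions, placed side by side, always reach the global optimum. Let $\mathbf T_L^+$ consist of those $L$ eigenvectors and the template $(\mathbf K_1+\mathbf K_2)^{-1}\mathbf s$. For any two nondegenerate Gaussian classes,

$$\mathrm{AUC}(\mathbf T_{L-1}^+)\;\le\;\max_{\mathbf T\in\mathbb R^{L\times M}}\mathrm{AUC}(\mathbf T)\;\le\;\mathrm{AUC}(\mathbf T_L^+). \tag{2}$$

The left inequality only counts rows; the right one is the theorem. For any target AUC, no method of choosing linear channels can save more than one channel over this recipe.

Our second result concerns the older problem of linear feature extraction with minimum probability of error. A similar recipe reaches the global optimum with a number of spare channels that is independent of $M$, $L$, the classes and the priors. The same holds for Shannon information.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 proves Eq. (2). Section 5 gives a bound on $L$ channels that holds for all of our FOMs at once. Sections 6 and 7 show that explicit channels reach this bound for the probability of error and for Shannon information. Section 8 identifies two features of the results that cannot be improved.

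## 2. RELATED WORK

### A. Channels in Imaging

Channelized observers are standard in the assessment of image quality [2]. Channels for ideal observers have been obtained from partial least squares [3], from gradient ascent on the Jeffreys divergence [1], and recently from conjugate gradients [4]. We know of no guarantee for these methods against the best possible AUC when the means and the covariances both differ.

### B. Eigenanalysis for Equal Means

Discrimination with generalized eigenvectors goes back at least to Kadota and Shepp [5] and to Fukunaga and Koontz [6]. Optimality for equal means is treated for the Bhattacharyya distance in [7], for the AUC in [1], and for several $f$-divergences in [8].

### C. Unequal Means

Anderson and Bahadur [9] described the admissible linear classifiers through templates of the form $(t_1\mathbf K_1+t_2\mathbf K_2)^{-1}\mathbf s$. Guseman, Peters and Walker [10] studied the probability of error as a function of the feature matrix and derived its derivative. Loog and Duin [11] proposed an eigenvector method based on the Chernoff distance.

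Combining a mean template with covariance eigenvectors is not our idea. It appears as a suboptimal procedure for the Bhattacharyya distance in [7], and for the Kullback–Leibler divergence in Chen and Kortje [12], who describe the general problem as largely unsolved. Each of those criteria is the sum of a mean term and a covariance term, so the analogue of Eq. (2) is immediate for them. The AUC, the probability of error and the Shannon information do not split in this way. To our knowledge, the guarantees proved here for these three criteria are new.

### D. Tools

We use Craig's integral for the normal tail [13], Blackwell's comparison of experiments [14], the notion of an infinitely divisible experiment [15], and the moment-matching property of Krylov subspaces [16]. The integral in Eq. (6) can also be derived from the AUC formula of [17]. The band-limited minorant in Appendix A is a standard device from local limit theorems.

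## 3. FORMULATION OF THE PROBLEM

Class $i=1,2$ has prior probability $P_i>0$ and a Gaussian density $pr_i$ with mean $\bar{\mathbf g}_i$ and positive definite covariance $\mathbf K_i$. A dagger denotes the transpose, angle brackets denote expectation, and $\preceq$ is the positive semidefinite order. Put

$$\mathbf s=\bar{\mathbf g}_1-\bar{\mathbf g}_2,\qquad \mathbf K=\tfrac12(\mathbf K_1+\mathbf K_2),\qquad \boldsymbol\Delta=\tfrac12(\mathbf K_1-\mathbf K_2).$$

The *Hotelling template* is $\mathbf K^{-1}\mathbf s$. The *eigenchannels* $\mathbf e_j$ are $\mathbf K$-orthonormal solutions of $\boldsymbol\Delta\mathbf e_j=d_j\mathbf K\mathbf e_j$, ordered so that $1>|d_1|\ge\dots\ge|d_M|$. They are eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$ with $\kappa_j=(1+d_j)/(1-d_j)$, and this order is that of decreasing $\kappa_j+\kappa_j^{-1}$.

We use the eigenchannel outputs as coordinates and move the origin, so that

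$$\mathbf K_1=\mathbf I+\mathbf D,\qquad \mathbf K_2=\mathbf I-\mathbf D,\qquad \mathbf D=\mathrm{diag}(d_j),\qquad \bar{\mathbf g}_1=-\bar{\mathbf g}_2=\mathbf s/2. \tag{3}$$

Only the row space of $\mathbf T$ matters. We drop redundant rows and, unless stated otherwise, take the rest orthonormal. The outputs then have the form (3), with $\mathbf D_{\mathbf T}=\mathbf T\mathbf D\mathbf T^\dagger$ in place of $\mathbf D$ and $\mathbf T\mathbf s$ in place of $\mathbf s$.

We consider three FOMs:

- $\mathrm{AUC}(\mathbf T)$, the AUC of the likelihood ratio of $\mathbf v$;
- $P_e(\mathbf T)=\int\min[P_1pr_1(\mathbf v),P_2pr_2(\mathbf v)]\,d\mathbf v$, the minimum probability of error;
- $I(\mathbf T)$, the mutual information between the class and $\mathbf v$.

A *task* is any pair of class distributions. One task *dominates* another if the data of the second can be simulated from the data of the first without knowing the class. The first task is then at least as good for all three FOMs.

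**Design Problem.** For a given FOM and a given $L$, write down a channel matrix, with as few spare rows as possible, that performs at least as well as every matrix with $L$ rows.

## 4. AUC

Let $\mathbf T_L^+$ have the rows $\mathbf e_1,\dots,\mathbf e_L$ and $\mathbf K^{-1}\mathbf s$. With $r^2=\sum_{j>L}s_j^2$, define

$$\mathcal E_L=\frac1\pi\int_0^\infty\prod_{j\le L}\left(\frac{1-d_j^2}{1+y^2d_j^2}\right)^{1/2}\exp\left[-\frac{1+y^2}{4}\left(\sum_{j\le L}\frac{s_j^2}{1+y^2d_j^2}+\frac{r^2}{1+y^2d_L^2}\right)\right]\frac{dy}{1+y^2}. \tag{4}$$

### Proposition 1

*For any two Gaussian classes as in Section 3, any $1\le L\le M$, and any $\mathbf T$ with $L$ rows,*

$$\mathrm{AUC}(\mathbf T)\le1-\mathcal E_L\le\mathrm{AUC}(\mathbf T_L^+).$$

### Proof

We begin with an auxiliary problem. Let $\mathbf m$ be a vector and let $\mathbf C$ be a matrix, not necessarily square, with $\mathbf A=\mathbf C\mathbf C^\dagger\prec\mathbf I$. A fair random sign $\epsilon$ is to be guessed from $(\boldsymbol\xi,\boldsymbol\eta)$. Here $\boldsymbol\xi$ is standard normal and independent of $\epsilon$, and

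$$\boldsymbol\eta\mid\boldsymbol\xi,\epsilon\;\sim\;\mathcal N\big(\epsilon(\mathbf m/\sqrt2+\mathbf C\boldsymbol\xi),\ \mathbf I-\mathbf A\big). \tag{5}$$

Given $\boldsymbol\xi$, this is a test with equal covariances. Its minimum error is $\Phi(-|\mathbf z|)$, where $\Phi$ is the normal distribution function and $\mathbf z=(\mathbf I-\mathbf A)^{-1/2}(\mathbf m/\sqrt2+\mathbf C\boldsymbol\xi)$. Craig's formula [13] can be written as

$$\Phi(-x)=\frac1\pi\int_0^\infty e^{-(1+y^2)x^2/2}\frac{dy}{1+y^2},\qquad x\ge0.$$

The average over $\boldsymbol\xi$ is a Gaussian integral, and it gives the overall minimum error

$$\mathcal E(\mathbf A,\mathbf m)=\frac1\pi\int_0^\infty\left[\frac{\det(\mathbf I-\mathbf A)}{\det(\mathbf I+y^2\mathbf A)}\right]^{1/2}\exp\left[-\frac{1+y^2}{4}\mathbf m^\dagger(\mathbf I+y^2\mathbf A)^{-1}\mathbf m\right]\frac{dy}{1+y^2}. \tag{6}$$

The integrand is not monotone in $\mathbf A$, but the integral is:

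$$\mathbf 0\preceq\mathbf A\preceq\mathbf A'\prec\mathbf I\quad\Longrightarrow\quad\mathcal E(\mathbf A',\mathbf m)\le\mathcal E(\mathbf A,\mathbf m). \tag{7}$$

To see this, realize $\mathbf A'$ with $\mathbf C=[\mathbf A^{1/2},(\mathbf A'-\mathbf A)^{1/2}]$ and $\boldsymbol\xi=(\boldsymbol\xi_1,\boldsymbol\xi_2)$. If $\boldsymbol\xi_2$ is discarded, the term $\epsilon(\mathbf A'-\mathbf A)^{1/2}\boldsymbol\xi_2$ becomes independent noise with the same distribution for both signs. It raises the noise covariance from $\mathbf I-\mathbf A'$ to $\mathbf I-\mathbf A$, and what remains is the problem for $\mathbf A$. Discarding data cannot lower the minimum error.

Now recall that $1-\mathrm{AUC}(\mathbf T)$ is the minimum error in the two-alternative forced-choice test [2]. In that test the observer receives independent outputs $\mathbf v$ and $\mathbf v'$, one from each class, in a random order $\epsilon$. Put

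$$\boldsymbol\xi=(\mathbf v+\mathbf v')/\sqrt2,\qquad\boldsymbol\eta=(\mathbf v-\mathbf v')/\sqrt2.$$

Given $\epsilon$, these vectors have means $\mathbf 0$ and $\epsilon\mathbf T\mathbf s/\sqrt2$, identity covariances, and cross-covariance $\epsilon\mathbf D_{\mathbf T}$. This is Eq. (5) with $\mathbf C=\mathbf D_{\mathbf T}$, so

$$1-\mathrm{AUC}(\mathbf T)=\mathcal E(\mathbf D_{\mathbf T}^2,\mathbf T\mathbf s). \tag{8}$$

We may assume that $\mathbf T$ has rank $L$, since adding channels cannot lower the AUC. Let $\mathbf B=\mathrm{diag}[\max(d_j^2,d_L^2)]$ and $\mathbf A=\mathbf T\mathbf B\mathbf T^\dagger$. Since $\mathbf T^\dagger\mathbf T\preceq\mathbf I$,

$$\mathbf D_{\mathbf T}^2\preceq\mathbf T\mathbf D^2\mathbf T^\dagger\preceq\mathbf A\prec\mathbf I.$$

Equations (7) and (8) give $1-\mathrm{AUC}(\mathbf T)\ge\mathcal E(\mathbf A,\mathbf T\mathbf s)$.

For this $\mathbf A$ we can bound the integrand at each $y$. By interlacing, the $j$th largest eigenvalue of $\mathbf A$ is at most $d_j^2$. The determinant factor in Eq. (6) is therefore at least the product in Eq. (4). Also, because $\mathbf I+y^2\mathbf B$ is positive definite,

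$$(\mathbf T\mathbf s)^\dagger[\mathbf T(\mathbf I+y^2\mathbf B)\mathbf T^\dagger]^{-1}\mathbf T\mathbf s\le\mathbf s^\dagger(\mathbf I+y^2\mathbf B)^{-1}\mathbf s=\sum_{j\le L}\frac{s_j^2}{1+y^2d_j^2}+\frac{r^2}{1+y^2d_L^2}.$$

Hence $1-\mathrm{AUC}(\mathbf T)\ge\mathcal E_L$.

It remains to evaluate $\mathbf T_L^+$. If $r=0$, Eq. (8) gives $1-\mathrm{AUC}(\mathbf T_L^+)=\mathcal E_L$. If $r>0$, an orthonormal basis of the row space consists of $\mathbf e_1,\dots,\mathbf e_L$ and $r^{-1}\sum_{j>L}s_j\mathbf e_j$. In this basis the signal is $(s_1,\dots,s_L,r)$ and the compressed matrix is $\mathrm{diag}(d_1,\dots,d_L,\bar d)$, where

$$\bar d=r^{-2}\sum_{j>L}d_js_j^2,\qquad|\bar d|\le|d_L|.$$

The integrand in Eq. (6) then differs from that in Eq. (4) in two ways. It has one more determinant factor, which is at most one, and it has $\bar d$ in place of $d_L$ in the last term of the exponent. Neither change increases it, so $1-\mathrm{AUC}(\mathbf T_L^+)\le\mathcal E_L$. ∎

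The channels require only $L$ generalized eigenvectors and one linear solve. The same quantities give the bound $\mathcal E_L$, because $r^2=\mathbf s^\dagger\mathbf K^{-1}\mathbf s-\sum_{j\le L}s_j^2$.

## 5. A BOUND FOR ALL THREE FOMs

The other two FOMs lack the symmetry of the forced-choice test. For them we compare every channel matrix with a task that keeps all of the information in the mean but only $L+2$ eigenvalues of the covariance. This task is generally not Gaussian, so we first enlarge the family of tasks.

### A. The Spectrum of a Task

For a task with log-likelihood ratio $\lambda$, put $Y=\lambda/2$. Let $Q$ be the image under $Y$ of the measure with density $\sqrt{pr_1pr_2}$. Define

$$H(z)=\int pr_1^{(1+z)/2}pr_2^{(1-z)/2}=\int e^{zY}Q(dY). \tag{9}$$

The values of $H$ on the imaginary axis determine $Q$, and hence the two class distributions $e^{\pm Y}Q$ of the sufficient statistic $Y$. Tasks with the same $H$ therefore dominate each other. For independent data the transforms multiply.

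We say that a task has *spectrum* $\nu$, a finite positive measure with compact support in $(-1,1)$, if its transform is

$$H_\nu(z)=\exp\left[\frac{z^2-1}{8}\int\frac{\nu(du)}{1-zu}\right]. \tag{10}$$

For the classes in Eq. (3), Gaussian integration gives

$$\ln H(z)=\frac{z^2-1}{8}\,\mathbf s^\dagger(\mathbf K-z\boldsymbol\Delta)^{-1}\mathbf s-\sum_j\phi(d_j), \tag{11}$$

where $\phi(u)=\frac12\ln(1-zu)-\frac{1-z}4\ln(1+u)-\frac{1+z}4\ln(1-u)$. We have $\phi(0)=0$ and $\phi'(u)=(1-z^2)u/[2(1-u^2)(1-zu)]$. The Gaussian task thus has the spectrum

$$\nu=\sum_js_j^2\,\delta_{d_j}+w(u)N(u)\,du,\qquad w(u)=\frac{4|u|}{1-u^2},\qquad N(u)=\#\{j:d_j/u>1\}. \tag{12}$$

The *counting function* $N(u)$ is the positive index of the quadratic form $\boldsymbol\Delta/u-\mathbf K$. It cannot increase when the data are channelized. We write $N_{\mathbf T}$ for the counting function of $\mathbf T\mathbf g$.

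Conversely, every $\nu$ is the spectrum of a task. Let $E$ be a standard exponential variable. Then $\theta^2/(1-\theta q)=q^{-2}\langle e^{\theta qE}-1-\theta qE\rangle$. By the Lévy–Khintchine formula, each finite positive measure $\rho$ with bounded support defines a centered variable $X_\rho$, of variance $\rho(\mathbb R)$, with

$$\ln\langle e^{\theta X_\rho}\rangle=\psi_\rho(\theta)=\frac{\theta^2}2\int\frac{\rho(dq)}{1-\theta q}. \tag{13}$$

An atom at $q=0$ gives a Gaussian component. The identity

$$\frac{z^2-1}{1-zu}=-1-zu+\frac{(1-u^2)z^2}{1-zu} \tag{14}$$

now shows that $H_\nu(z)=\int e^{zY}Q(dY)$ for a finite positive measure $Q$, wherever $1-u\,\mathrm{Re}\,z>0$ on the support of $\nu$. Since $H_\nu(\pm1)=1$, the measures $e^{\pm Y}Q$ form a task with spectrum $\nu$.

In particular, a larger spectrum dominates a smaller one, because the difference is the spectrum of additional independent data.

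### B. The Bound

For $0\le k\le L$ and $n\ge1$, let $\nu^{k,n}$ be the measure in Eq. (12) with $N$ replaced by

$$N^{k,n}(u)=\begin{cases}\min[N(u),\,k+n],&u>0,\\ \min[N(u),\,L-k+n],&u<0.\end{cases} \tag{15}$$

This measure keeps every atom. Its continuous part keeps only the $k+n$ largest positive and the $L-k+n$ most negative eigenvalues.

### Proposition 2

*For any two Gaussian classes as in Section 3 and any $\mathbf T$ with $L$ rows, there is a $k\in\{0,\dots,L\}$ such that the task with spectrum $\nu^{k,1}$ dominates the task with data $\mathbf T\mathbf g$.*

### Proof

We first improve $\mathbf T$. Consider all $L\times M$ matrices $\mathbf S$ with

$$\mathbf S\mathbf D\mathbf S^\dagger=\mathbf D_{\mathbf T},\qquad\mathbf S\mathbf s=\mathbf T\mathbf s,\qquad\mathbf S\mathbf S^\dagger\preceq\mathbf I. \tag{16}$$

Each of them dominates $\mathbf T$: adding independent Gaussian noise of covariance $\mathbf I-\mathbf S\mathbf S^\dagger$ to $\mathbf S\mathbf g$ reproduces $\mathbf T\mathbf g$ in both classes. The set is compact and contains $\mathbf T$, so some $\mathbf S$ in it minimizes $\mathrm{tr}\,\mathbf S\mathbf S^\dagger$. If $\mathbf S=\mathbf 0$, there is nothing to prove.

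Otherwise write $\mathbf S=\mathbf R\mathbf T_0$, where $\mathbf R$ has full column rank and $\mathbf T_0$ has orthonormal rows, and replace $\mathbf T$ by $\mathbf T_0$. The new $\mathbf T$ has at most $L$ rows. It is also *minimal*, meaning that every solution $\mathbf S'$ of Eq. (16) for it has $\mathbf S'\mathbf S'^\dagger=\mathbf I$. If not, $\mathbf R\mathbf S'$ would have a smaller trace in the original problem.

Let $V$ be the row space of $\mathbf T$, and let $U=\{\mathbf x:\mathbf T\mathbf x=\mathbf T\mathbf D\mathbf x=\mathbf 0\}$. We claim that at least one of the following holds:

- (a) $N\le N_{\mathbf T}+1$ almost everywhere;
- (b) $V\oplus U$ has codimension at most one.

Suppose that both fail. Choose $u\ne0$, not an eigenvalue of $\mathbf D_{\mathbf T}$, with $N(u)\ge N_{\mathbf T}(u)+2$. The form $F(\mathbf x)=\mathbf x^\dagger(\mathbf D/u-\mathbf I)\mathbf x$ is nondegenerate on $V$. On the $F$-orthogonal complement

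$$V'=\{\mathbf x:\mathbf T\mathbf D\mathbf x=u\mathbf T\mathbf x\}$$

its positive index is $N(u)-N_{\mathbf T}(u)\ge2$. Hence $F>0$ on a nonempty open subset of $V'\cap\mathbf s^\perp$.

The kernel of $\mathbf T$ on $V'$ is $U$. Because (b) fails, $\mathbf T$ has rank at least two on $V'$, so it does not vanish on $V'\cap\mathbf s^\perp$. We can therefore choose $\mathbf x\in V'\cap\mathbf s^\perp$ with $F(\mathbf x)>0$ and $\mathbf a=\mathbf T\mathbf x\ne\mathbf 0$.

Put $\beta=2u/(\mathbf x^\dagger\mathbf D\mathbf x)$, so that $0<\beta<2/|\mathbf x|^2$, and let $\mathbf S'=\mathbf T-\beta\mathbf a\mathbf x^\dagger$. Direct multiplication gives

$$\mathbf S'\mathbf D\mathbf S'^\dagger=\mathbf D_{\mathbf T},\qquad\mathbf S'\mathbf s=\mathbf T\mathbf s,\qquad\mathbf S'\mathbf S'^\dagger=\mathbf I-\beta(2-\beta|\mathbf x|^2)\,\mathbf a\mathbf a^\dagger.$$

This contradicts minimality and proves the claim.

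Let $k$ be the number of positive eigenvalues of $\mathbf D_{\mathbf T}$. Then $N^{k,1}\ge\min(N,N_{\mathbf T}+1)$. In case (a), $\nu^{k,1}$ is the spectrum of the full image, and we are done.

In case (b), let the rows of $\mathbf U$ be an orthonormal basis of $U$. The spaces $V$ and $U$ are orthogonal for both $\mathbf I$ and $\mathbf D$. Thus $N\le N_{\mathbf T}+N_{\mathbf U}+1$, which gives $N_{\mathbf U}\ge N-N^{k,1}$.

Given $\mathbf T\mathbf g=\mathbf v$, the rest of the image is a Gaussian task with some spectrum $\nu_{\mathbf v}$. The outputs $\mathbf U\mathbf g$ are independent of $\mathbf v$ in both classes. They are therefore channel outputs for this conditional task, with counting function $N_{\mathbf U}$. It follows that, for every $\mathbf v$,

$$\nu_{\mathbf v}\ge\nu^\circ:=w\,(N-N^{k,1})\,du=\nu-\nu^{k,1}.$$

Factor each density in Eq. (9) into a marginal and a conditional, and divide by the nonzero function $H_{\nu^\circ}$. For imaginary $z$ we obtain

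$$H_{\nu^{k,1}}(z)=\int pr_1(\mathbf v)^{(1+z)/2}\,pr_2(\mathbf v)^{(1-z)/2}\,H_{\nu_{\mathbf v}-\nu^\circ}(z)\,d\mathbf v.$$

The right side is the transform of a two-stage task that displays $\mathbf v$ and then a sample from the task with spectrum $\nu_{\mathbf v}-\nu^\circ$. The second stage depends measurably on $\mathbf v$, since its transform is continuous in $\mathbf v$. The two-stage task has spectrum $\nu^{k,1}$, and its data include $\mathbf v$. ∎

## 6. PROBABILITY OF ERROR

Let $\mathcal J$ be the open interval of real $\zeta$ for which $\mathbf K-\zeta\boldsymbol\Delta$ is positive definite. It contains $[-1,1]$. Given an integer $n_0$, let $\mathbf T(k,\zeta)$ have the following rows:

- the eigenchannels of the $k+n_0$ largest positive $d_j$;
- the eigenchannels of the $L-k+n_0$ most negative $d_j$;
- the two templates $\mathbf t=(\mathbf K-\zeta\boldsymbol\Delta)^{-1}\mathbf s$ and $(\mathbf K-\zeta\boldsymbol\Delta)^{-1}\boldsymbol\Delta\mathbf t$.

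If one sign has too few eigenvalues, all of them are used. The matrix has at most $L+2n_0+2$ rows.

### Proposition 3

*There is an absolute constant $n_0$ with the following property. For any two Gaussian classes as in Section 3, any priors, and any $\mathbf T$ with $L$ rows,*

$$\min_{0\le k\le L}P_e\big(\mathbf T(k,\zeta_k)\big)\le P_e(\mathbf T).$$

*Here $\zeta_k$ solves the monotone scalar equation (18), or is zero if that equation has no solution.*

### Proof

We take $n_0=n+2+p$, where $p$ and $n$ are absolute constants chosen at the end. The letters $c$ and $C$ denote positive absolute constants that do not depend on $p$ or $n$.

Fix $k$ and put $\nu_0=\nu^{k,n+2}$. Since $\nu_0\ge\nu^{k,1}$, Proposition 2 reduces the claim to

$$P_e\big(\mathbf T(k,\zeta_k)\big)\le P_e(\nu_0).$$

We will deform $\nu_0$ into a spectrum that our channels dominate, without ever increasing the error.

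*The choice of $\zeta$.* Let $\tau=\frac12\ln(P_2/P_1)$. For any task,

$$P_e=\sqrt{P_1P_2}\int e^{-|Y-\tau|}Q(dY)=\frac{\sqrt{P_1P_2}}{2\pi i}\int_{-i\infty}^{i\infty}\frac{2H(z)e^{-z\tau}}{1-z^2}\,dz. \tag{17}$$

Define $\zeta=\zeta_k\in\mathcal J$ by

$$(\ln H_{\nu_0})'(\zeta)=\tau. \tag{18}$$

The left side is nondecreasing. At a finite end of $\mathcal J$ it diverges, because $\nu_0$ keeps the extreme eigenvalues. At an infinite end it tends to the corresponding end of the support of $Q$. If there is no solution, then $Q$ lies on one side of $\tau$. In that case $P_e(\nu_0)=\min(P_1,P_2)$, and any channels do as well. We may therefore assume that Eq. (18) holds.

*A change of variables.* Put $\theta=z-\zeta$ and $q=u/(1-\zeta u)$. The map $u\mapsto q$ is increasing and preserves signs. Write $q_j$ for the image of $d_j$.

To a spectrum $\nu$ we associate the image $\mu$ of $\nu(du)/(1-\zeta u)$ under this map, so that

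$$\int\frac{\nu(du)}{1-zu}=\int\frac{\mu(dq)}{1-\theta q}.$$

Differentiating Eq. (14) twice shows that, under the probability measure $e^{\zeta Y}Q/H_\nu(\zeta)$, the centered variable $Y-\langle Y\rangle$ is distributed as $X_\rho$, where

$$\rho=\tfrac14\,b(q)\,\mu,\qquad b(q)=\frac{1-u^2}{(1-\zeta u)^2}=[1+(\zeta-1)q][1+(\zeta+1)q]>0. \tag{19}$$

Let $\gamma_q$ be the measure $|x|\,dx$ on the interval between $0$ and $q$. Each eigenvalue $d_j$ counted in the continuous part of a spectrum contributes $\gamma_{q_j}$ to $\rho$. Moreover,

$$\exp\psi_{\gamma_q}(\theta)=(1-\theta q)^{-1/2}e^{-\theta q/2}, \tag{20}$$

so $X_{\gamma_q}$ is distributed as $q(\chi_1^2-1)/2$.

*What the templates keep.* Let $\mathcal R$ index the eigenchannels that are not used. Without changing the row space, we may replace both templates by their components in $\mathcal R$. Their outputs are then independent of the eigenchannel outputs in both classes. If $d_j=0$ for all $j\in\mathcal R$, the channels have the spectrum of the full image, and we are done. Otherwise put

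$$a=\max_{j\in\mathcal R}|q_j|>0,\qquad\Lambda=(1+a|\zeta-1|)(1+a|\zeta+1|).$$

Let $\nu_{\mathcal R}=\sum_{j\in\mathcal R}s_j^2\delta_{d_j}$, and let $\nu'$ be the atomic part of the spectrum of the template outputs. Let $\mu_{\mathcal R}$ and $\mu'$ be the associated measures.

Rescale each coordinate $j\in\mathcal R$ by $(1-\zeta d_j)^{-1/2}$. Then $\mathbf K-z\boldsymbol\Delta$ becomes $\mathbf I-\theta\tilde{\mathbf D}$, with $\tilde{\mathbf D}=\mathrm{diag}(q_j)$. If $\tilde{\mathbf s}$ is the rescaled signal, the templates become $\tilde{\mathbf s}$ and $\tilde{\mathbf D}\tilde{\mathbf s}$.

By Eq. (11), $\mu_{\mathcal R}$ is the spectral measure of $\tilde{\mathbf s}$ for $\tilde{\mathbf D}$. Likewise, $\mu'$ is its spectral measure for the compression of $\tilde{\mathbf D}$ to the span of the templates. Both measures are thus supported in $[-a,a]$, and **their moments of orders 0 through 3 agree**.

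*What the spare eigenchannels add.* Let $\hat a=\pm a$ be a value of $q_j$, $j\in\mathcal R$, at which the maximum is attained. The continuous part of $\nu_0$ counts at least $n+2$ eigenvalues of that sign with $|q_j|\ge a$. Our channels include $p$ more.

Since $b\le\Lambda$ on $[-a,a]$, each of these $p$ eigenvalues contributes at least the spectrum $\nu_c$ associated with

$$\mu_c=4\gamma_{\hat a}/\Lambda,\qquad\mu_c(\mathbb R)=2a^2/\Lambda.$$

Consider the positive measures

$$\nu_t=\nu_0+t(\nu'-\nu_{\mathcal R}+p\,\nu_c),\qquad0\le t\le1.$$

The spectrum of $\mathbf T(k,\zeta)$ is at least $\nu_1$. It is enough to show that $P_e(\nu_t)$ is nonincreasing.

*The derivative.* Differentiating Eq. (17) in $t$ produces a factor $z^2-1$, which cancels the poles at $\pm1$. The factors in Eq. (20) make the integrand decay uniformly on closed substrips of $\mathrm{Re}\,z\in\mathcal J$. We may therefore differentiate under the integral and move the contour to $\mathrm{Re}\,z=\zeta$.

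Let $X$ denote $Y-\tau$ under the probability measure $e^{\zeta Y}Q/H_{\nu_t}(\zeta)$ for the task $\nu_t$, and put $\Psi(\theta)=\langle e^{\theta X}\rangle$. Then

$$\frac{d}{dt}P_e(\nu_t)=-\frac{\sqrt{P_1P_2}}4H_{\nu_t}(\zeta)e^{-\zeta\tau}\left[p\int h\,d\mu_c+\int h\,d(\mu'-\mu_{\mathcal R})\right], \tag{21}$$

where

$$h(q)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\Psi(\theta)}{1-\theta q}\,d\theta. \tag{22}$$

We now check the hypotheses of the Lemma in Appendix A. Let $q'$ and $q''$ be the two $q_j$ of largest modulus, with $|q'|\ge|q''|$. Both are counted in $\nu_0$. The measure in Eq. (19) for $\nu_t$ has the form $\rho=\gamma_{q'}+\gamma_{q''}+\rho_0$, with

$$\rho_0\ge n\gamma_{\hat a}+\tfrac14b\,[(1-t)\mu_{\mathcal R}+t\mu'].$$

Its support satisfies the conditions of the Lemma. Put $\sigma^2=\rho(\mathbb R)$ and $\sigma_0^2=\rho_0([-a,a])$. Since $b$ has degree at most two, moment matching gives

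$$\int b\,d\mu_{\mathcal R}=\int b\,d\mu'\le4\sigma_0^2. \tag{23}$$

Equation (18) and moment matching also give

$$|\langle X\rangle|=\frac{tp}8\left|\int[2\zeta+(\zeta^2-1)q]\,\mu_c(dq)\right|\le\frac{pa}4,$$

because $2a|\zeta|+a^2|\zeta^2-1|\le\Lambda$. The Lemma thus applies whenever $\eta\sqrt n\ge p+1$, where $\eta$ is its absolute constant.

*Gain and loss.* Part (i) of the Lemma gives

$$\int h\,d\mu_c\ge\frac{c\,a^2}{\Lambda\sigma}. \tag{24}$$

For the other term, note that $q^2b(q)$ takes the value $(z^2-1)/\theta^4$ at $q=1/\theta$. Hence $[q^2b(q)-(z^2-1)\theta^{-4}]/(1-\theta q)$ is a polynomial in $q$ of degree at most three. By moment matching,

$$\int\frac{(\mu'-\mu_{\mathcal R})(dq)}{1-\theta q}=\frac{\theta^4}{z^2-1}\int\frac{q^2b(q)}{1-\theta q}\,(\mu'-\mu_{\mathcal R})(dq). \tag{25}$$

On the contour $\Gamma$ of the Lemma, Eq. (A2) gives $|1-\theta q|\ge c$ and

$$\frac{|\theta|}{|z\mp1|}\le\frac{C|\theta|}{|\theta|+|\zeta\mp1|}\le\frac{C(1+a|\theta|)}{1+a|\zeta\mp1|}.$$

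With Eq. (23), the modulus of Eq. (25) is therefore at most $Ca^2\sigma_0^2|\theta|^2(1+a|\theta|)^2/\Lambda$. Part (ii) of the Lemma yields

$$\left|\int h\,d(\mu'-\mu_{\mathcal R})\right|\le\frac{Ca^2}{\Lambda\sigma}\int_\Gamma\frac{\sigma_0^2|\theta|\,|d\theta|}{(1+\sigma_0|\theta|)^3}\le\frac{Ca^2}{\Lambda\sigma}. \tag{26}$$

The gain in Eq. (24) and the loss in Eq. (26) carry the same factor $a^2/(\Lambda\sigma)$. Choose $p\ge C/c$, and then choose $n\ge(p+1)^2/\eta^2$. The bracket in Eq. (21) is then nonnegative for all $t$. ∎

## 7. SHANNON INFORMATION

### Proposition 4

*With the same constant $n_0$, for any two Gaussian classes as in Section 3, any priors, and any $\mathbf T$ with $L$ rows,*

$$\max_{0\le k\le L}I\big(\mathbf T(k,\zeta_k)\big)\ge I(\mathbf T).$$

*Here $\zeta_k$ is the unique solution in $(-1,1)$ of $(\ln H_{\nu_0})'(\zeta)+\frac\pi2\tan\frac{\pi\zeta}2=\tau$, with $\nu_0$ and $\tau$ as in Section 6.*

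### Proof

Maximizing $I$ is the same as minimizing the conditional entropy of the class. This entropy equals $\sqrt{P_1P_2}\int f(Y-\tau)\,Q(dY)$, where

$$f(x)=e^x\ln(1+e^{-2x})+e^{-x}\ln(1+e^{2x}).$$

Differentiation gives $f-f''=2/\cosh x$, so the Fourier transform of $f$ is $2\pi/[(1+y^2)\cosh(\pi y/2)]$. The conditional entropy is therefore $\pi$ times the right side of Eq. (17), with $H(z)$ replaced by

$$\frac{H(z)}{\cos(\pi z/2)}=H(z)\prod_{l=1,3,5,\dots}\left(1-\frac{z^2}{l^2}\right)^{-1}.$$

Repeat the proof of Proposition 3 with this function on the strip $|\mathrm{Re}\,z|<1$. Equation (18) becomes the stated equation, whose left side increases from $-\infty$ to $\infty$.

By Eq. (20), the new factor adds $2\gamma_q$ to $\rho$ for the image $q$ of each point $u=\pm1/l$. These terms have finite total mass and do not depend on $t$. Take $q'$ and $q''$ to be the two entries of largest modulus in the enlarged list, counted with multiplicity. The hypotheses of the Lemma still hold, and Eqs. (23)–(26) are unchanged. ∎

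## 8. LIMITS OF THE CONSTRUCTION

The construction in Proposition 1 needs its spare channel, and the channels in Proposition 3 must depend on the priors.

### Proposition 5

*(a) For every $1\le L<M$ there are Gaussian classes for which no choice of $L$ rows from the eigenchannels and the Hotelling template maximizes the AUC over matrices with $L$ rows.*

*(b) For every $M\ge2$ there are Gaussian classes for which no matrix with fewer than $M$ rows has, at all priors, a probability of error as small as that of the best single channel for those priors.*

### Proof

Take $|d_1|>\dots>|d_M|>0$ and $\mathbf s=\ell\mathbf 1$, where $\mathbf 1$ is the vector of ones.

(a) At $\ell=0$, Eqs. (6) and (8) show that an optimal $\mathbf T$ must give $\mathbf D_{\mathbf T}^2$ the eigenvalues $d_1^2,\dots,d_L^2$. Then $\mathrm{tr}\,\mathbf T\mathbf D^2\mathbf T^\dagger\ge\sum_{j\le L}d_j^2$, which forces the row space to be $V_0=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_L)$.

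For $\ell>0$ the candidate row spaces are finite in number and do not depend on $\ell$. By continuity, $V_0$ is the best of them when $\ell$ is small. Now rotate $\mathbf e_1$ toward $\mathbf e_{L+1}$ through a small angle $\omega$. This changes $\mathbf D_{\mathbf T}$ by $O(\omega^2)$ and increases the first signal component by $\ell\omega+O(\omega^2)$. By Eq. (6), the AUC strictly increases.

(b) Suppose that such a matrix $\mathbf T_\ell$ exists for every $\ell$. We may give it $M-1$ orthonormal rows. For $0<\alpha<1$,

$$x^\alpha y^{1-\alpha}=\alpha(1-\alpha)\int_0^\infty\min(x,ty)\,t^{\alpha-2}\,dt.$$

So for each $z\in(-1,1)$, the transform $H(z)$ of $\mathbf T_\ell$ is at most that of the single channel $(\mathbf I-z\mathbf D)^{-1}\mathbf 1$. That channel keeps the whole mean term in Eq. (11), and the covariance terms are bounded independently of $\ell$.

Divide the logarithms by $\ell^2$, and let $\mathbf T$ be a limit point of $\mathbf T_\ell$ as $\ell\to\infty$. Then

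$$(\mathbf T\mathbf 1)^\dagger[\mathbf T(\mathbf I-z\mathbf D)\mathbf T^\dagger]^{-1}\mathbf T\mathbf 1\ge\mathbf 1^\dagger(\mathbf I-z\mathbf D)^{-1}\mathbf 1.$$

This requires $(\mathbf I-z\mathbf D)^{-1}\mathbf 1$ to lie in the row space of $\mathbf T$ for every $z\in(-1,1)$. These vectors span $\mathbb R^M$ because the $d_j$ are distinct, which is a contradiction. ∎

## 9. CONCLUSIONS

For two Gaussian classes with known statistics, adding the Hotelling template to the $L$ eigenchannels of [1] gives an AUC that no set of $L$ channels can exceed. No surrogate FOM and no nonconvex search is needed. Equation (4) also gives a computable ceiling against which any other set of $L$ channels can be judged.

For the probability of error and the Shannon information at given priors, eigenchannels and two templates suffice, with a bounded number of spare channels. The only search left is over $L+1$ ways of dividing the eigenchannels between the two ends of the eigenspectrum. Each candidate is evaluated by a one-dimensional integral. The same $L+1$ divisions index the possible local maxima found in [1] for equal means.

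Our proof gives a large value of $n_0$, so Propositions 3 and 4 are at present structural results, and the smallest valid constant is open. We have not treated statistics estimated from finite training sets, non-Gaussian data, or more than two classes.

## APPENDIX A: ESTIMATES FOR $h$

### Lemma

*There are absolute constants $\eta\in(0,1/9]$ and $c,C>0$ with the following property. Let $\rho=\gamma_{q'}+\gamma_{q''}+\rho_0$ be a finite measure, where $|q'|\ge|q''|\ge a>0$ and either $\rho_0\ge n\gamma_a$ or $\rho_0\ge n\gamma_{-a}$. Suppose that every $q$ in the support of $\rho$ has $|q|\le|q'|$, and has $|q|\le|q''|$ if $qq'<0$. Let $|x_0|+a\le\eta a\sqrt n$, and put*

$$\Psi(\theta)=e^{\theta x_0+\psi_\rho(\theta)},\qquad\sigma^2=\rho(\mathbb R),\qquad\sigma_0^2=\rho_0([-a,a]).$$

*Then the function $h$ in Eq. (22) has the following properties for $|q|\le a$.*

*(i) $h(q)\ge c/\sigma$.*

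*(ii) The path in Eq. (22) may be replaced by a contour $\Gamma$ that does not depend on $q$. This contour passes through the origin, is the graph of a $\frac14$-Lipschitz function of $\mathrm{Im}\,\theta$, and satisfies*

$$|\Psi(\theta)|\le\frac{C}{\sigma|\theta|\,(1+a|\theta|)^2(1+\sigma_0|\theta|)^3}\qquad(\theta\in\Gamma). \tag{A1}$$

### Proof

By reflection we may assume $q'>0$. The hypotheses give $n\ge81$, $\sigma^2\ge na^2/2$ and $q'\le\sqrt2\,\sigma$.

(i) By Fourier inversion, $h(q)$ is the density at zero of $x_0+X_\rho+qE$. By Eq. (20), this variable can be written as $q'(\chi_1^2-1)/2+W+x_1$. Here $x_1=x_0+q$, and $W$ is independent and distributed as $X_{\rho-\gamma_{q'}+2\gamma_q}$. We have

$$|x_1|\le\sqrt2\,\eta\sigma,\qquad\sigma^2-q'^2/2\le\sigma_W^2\le2\sigma^2,$$

where $\sigma_W^2$ is the variance of $W$. Since $W$ has a bounded continuous density, $h(q)=\langle f(-W-x_1)\rangle$, where

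$$f(x)=[\pi q'(x+q'/2)]^{-1/2}e^{-(x+q'/2)/q'}\quad(x>-q'/2),\qquad f(x)=0\quad\text{otherwise}.$$

First suppose that $q'/\sigma$ is small. The function $\varphi(x)=(1-x^2)(\sin x/x)^4$ is at most one on $[-1,1]$ and is nonpositive elsewhere. Its Fourier transform $\hat\varphi$ is continuous, is supported in $[-4,4]$, and has $\hat\varphi(0)=\pi/6$. Since $f(x)\ge(c/q')\,\varphi(2x/q')$,

$$h(q)\ge\frac c{\sigma_W}\int\hat\varphi\left(\frac{q't}{2\sigma_W}\right)\left\langle e^{it(W+x_1)/\sigma_W}\right\rangle dt.$$

Where the first factor is nonzero, Eq. (13) bounds the modulus of the second by $e^{-t^2/130}$. Along any sequence with $q'/\sigma\to0$ and $x_1/\sigma\to0$, the integrand tends to $\hat\varphi(0)e^{-t^2/2}$. By dominated convergence, there is an absolute $\varepsilon>0$ such that $h(q)\ge c/\sigma$ whenever $q'\le\varepsilon\sigma$ and $|x_1|\le\varepsilon\sigma$.

Fix $\eta$ so that $\sqrt2\,\eta\le\varepsilon/4$, and suppose now that $q'>\varepsilon\sigma$. Cantelli's inequality gives $\Pr(W<\varepsilon\sigma/4)\ge c$. Chebyshev's inequality then gives $\Pr(-C\sigma<W<\varepsilon\sigma/4)\ge c/2$ for a large absolute $C$. On this event, $-W-x_1+q'/2$ is positive and at most a constant times $\sigma$. Since $q'$ is comparable to $\sigma$, we have $f(-W-x_1)\ge c/\sigma$ there. This proves (i).

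(ii) Let $\Gamma$ consist of the points $\theta=x+iy$ with $x=\frac14\min(|y|,1/|q''|)$. Because $0\le x\le|y|/4$, we have for all real $t$

$$|\theta-t|\ge c(|\theta|+|t|),\qquad|1-\theta t|\ge c(1+|\theta t|). \tag{A2}$$

For $t$ in the support of $\rho$ we have $tx\ge-1/4$. Therefore

$$\mathrm{Re}\,\frac{\theta^2}{1-\theta t}=-\frac{y^2-x^2+tx|\theta|^2}{|1-\theta t|^2}\le-\frac{|\theta|^2}{2(1+|\theta t|)^2}. \tag{A3}$$

It follows that $|e^{\psi_{\rho_0}(\theta)}|\le e^{-4\Omega}$, where

$$\Omega=\frac1{16}\int\frac{|\theta|^2\,\rho_0(dt)}{(1+|\theta t|)^2}.$$

We first bound the two factors that come from $q'$ and $q''$. On $\Gamma$ we have $x\ge c|\theta|/(1+|q''\theta|)$, so

$$e^{-q'x/2}\le(1+q'x)^{-1/2}\le C\left(\frac{1+|q''\theta|}{1+|q'\theta|}\right)^{1/2}.$$

Together with Eqs. (20) and (A2) and the bound $|q''|x\le1/4$, this gives

$$|\Psi(\theta)|\le\frac{C\,e^{|x_0|x}\,e^{-4\Omega}}{1+|q'\theta|}.$$

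We use the four factors $e^{-\Omega}$ one at a time.

1. We have $4\sqrt\Omega\ge\rho_0(\mathbb R)^{1/2}|\theta|/(1+|q'\theta|)$ and $\sigma^2\le q'^2+\rho_0(\mathbb R)$. Since $e^{-\Omega}\le C/(1+\sqrt\Omega)$, we get $e^{-\Omega}/(1+|q'\theta|)\le C/(\sigma|\theta|)$.
2. With $v=a|\theta|/(1+a|\theta|)$, we have $\Omega\ge nv^2/32$ and $|x_0|x\le\sqrt n\,v/2$. Hence $e^{|x_0|x-\Omega}\le e^2$.
3. Eighty copies of $\gamma_{\pm a}$ give $\Omega\ge5[\ln(1+a|\theta|)-1]$. Hence $e^{-\Omega}\le C(1+a|\theta|)^{-5}$.
4. We have $4\sqrt\Omega\ge\sigma_0|\theta|/(1+a|\theta|)$. Hence $e^{-\Omega}\le C(1+a|\theta|)^3(1+\sigma_0|\theta|)^{-3}$.

The product of these four bounds is Eq. (A1).

Finally, the integrand in Eq. (22) is analytic off the real axis and near the origin. The region between the imaginary axis and $\Gamma$ has bounded width, and Eq. (A3) holds throughout it. By item 3, the integrand is $O(|\theta|^{-5})$ there as $|\theta|\to\infty$. Cauchy's theorem justifies the change of contour. ∎
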